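\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\tf}{t_\mathrm{f}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\wn}[1]{[#1]_{\mathrm{w}}}
\newcommand{\sn}[1]{[#1]_{\mathrm{s}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[The Value Function under Switched Diffusivity]{Lipschitz Continuity and Discontinuity of the Value Function for Heat Equations with Switched Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Mixed-integer optimal control; optimal value function; switched parabolic equations; modulus of continuity; homogenization}

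\begin{abstract}
Gugat and Hante proved that the optimal value of a semilinear mixed-integer control problem is locally Lipschitz in the initial state when the integer control does not enter the generator. We examine how far this extends to the equation $\dot y=a_{v(t)}(x)\Delta y+f$ on a smooth bounded domain, where $v$ selects one of finitely many positive continuous diffusivities. The answer is decided on a doubly logarithmic scale. If the diffusivities have modulus of continuity $O((\log\log\frac1r)^{-\alpha})$ with $\alpha>1$, then for Lipschitz nonlinearities and costs the value function is locally Lipschitz in the $L^2$ norm. For $0\le\alpha<\frac14$ there are two diffusivities with such a modulus, one equal to $1$ and the other arbitrarily close to $1$, for which the value function of a quadratic tracking problem is discontinuous in every $L^p$ norm, $p<\infty$, at all initial states in $H^1_0$ but one. The range $\frac14\le\alpha\le1$ remains open.
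\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the robustness of the optimal value in mixed-integer optimal control when the discrete decision changes the principal part of a parabolic equation. Gugat and Hante \cite{GH} considered systems $\dot y=Ay+f(t,y,u,v)$ with an ordinary control $u$ and a control $v$ that takes finitely many values. Their Theorem~1 states that the optimal value is locally Lipschitz in the initial state, without any constraint qualification. Their model application is a heat equation on $L^2(\Omega)$ in which $v$ selects an actuator. The proof rests on a stability estimate that is uniform in $v$, and Gronwall's inequality provides it because $A$ is fixed. We ask what remains true for
\begin{equation}\label{eq:hom}
\dot y=a_{v(t)}(x)\,\Delta y,
\end{equation}
where $v$ also selects the heat capacity $1/a_v$. All the generators have the same domain, and each is self-adjoint for an equivalent scalar product on $L^2(\Omega)$. However, the scalar product changes at every switch.

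Lipschitz continuity for a fixed generator is classical in the absence of mixed constraints \cite{CF}. The example by which sharpness is shown in \cite{GH} has a single kink, and value functions of finite-dimensional switched linear systems can be non-differentiable on a dense set \cite{Be}. For switched generators it is known that products of two semigroups need not stay bounded in finite time; see \cite{KW}, and \cite{HS} for an example with transport semigroups. For parabolic equations with a general coefficient $a(t,x)$, Dini continuity in $x$ gives Gaussian bounds on the whole space, and hence $L^2$ stability \cite{DKL}. Continuity alone does not suffice, because the transition probabilities can be singular, as Fabes and Kenig \cite{FK} and Safonov \cite{Sa} showed. In the analogous elliptic problem the dividing line is the square Dini condition \cite{FJK}.

These parabolic results leave the case of finitely many diffusivities undecided. The sufficient conditions make no use of finiteness, and we know of no earlier counterexample with finitely many profiles $a(t,\cdot)$. The following observation from homogenization theory \cite{BLP} indicates how two profiles can imitate many.

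\begin{example}\label{ex:averages}
Let $a_0=1$ and $a_1=1+\beta\sin(2\pi kx_1)$ with $0<\beta<1$ and $k$ large, and let $v$ switch after each short period $h$. Fast oscillation in time produces an arithmetic mean of the diffusivity, and fast oscillation in space produces a harmonic mean. The two means do not commute, so the effective diffusivity is
\[
\sqrt{1-\beta^2/4}\quad\text{if }hk^2\ll1,\qquad
\tfrac12\bigl(1+\sqrt{1-\beta^2}\bigr)\quad\text{if }hk^2\gg1 .
\]
If $k$ varies from place to place, the switching period therefore selects one member of a nested family of regions and lowers the diffusivity there. Lemma~\ref{lem:imitate} makes this precise.
\end{example}

We prove two results. Theorem~\ref{thm:lip} extends the Lipschitz continuity in the initial state to finitely many diffusivities whose modulus of continuity $\omega$ satisfies
\begin{equation}\label{eq:LD}
\int_0^{1/2}\frac{\omega(r)}{r\log(1/r)}\,dr<\infty ,
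\end{equation}
under Lipschitz assumptions on $f$ and on the cost. This condition is much weaker than the square Dini condition. It holds for $\omega(r)=O((\log\log\frac1r)^{-\alpha})$ with $\alpha>1$.

Theorem~\ref{thm:generic} shows that the double logarithm is the true scale. Let $a_0=1$ and $0\le\alpha<\frac14$. For a Baire generic $a_1$ in a space of functions with modulus $O((\log\log\frac1r)^{-\alpha})$, finitely many switches turn a suitable bounded initial perturbation of arbitrarily small $L^2$ norm into nearly any prescribed profile, in an arbitrarily short time. In Section~\ref{sec:example} we insert such a pair into the model application of \cite{GH}, with a free heat flow as the target. The value function is then discontinuous at every initial state in $H^1_0$ but one.

\section{Setting and Preliminaries}
Let $\Omega\subset\RR^d$, $d\ge1$, be a bounded domain with smooth boundary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $Y=L^2(\Omega)$. The space $H=H^1_0(\Omega)$ carries the norm $\|y\|_H=\|\nabla y\|$, and $H^{-1}$ is its dual. By a \emph{solution} on $(0,T)$ we mean a strong solution, that is, one in $H^1(0,T;Y)\cap L^2(0,T;H^2(\Omega)\cap H)$. Such functions are continuous with values in $H$.

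\begin{lemma}\label{lem:basic}
Let $b\colon(0,T)\times\Omega\to[1/\kappa,\kappa]$ be measurable. For $y_0\in H$ and $F\in L^2(0,T;Y)$, the problem $\dot y=b\Delta y+F$, $y(0)=y_0$, has a unique solution, and
\begin{equation}\label{eq:energy}
\max_t\|y(t)\|_H+\|\dot y\|_{L^2(0,T;Y)}+\|\Delta y\|_{L^2(0,T;Y)}\le C\bigl(\|y_0\|_H+\|F\|_{L^2(0,T;Y)}\bigr).
\end{equation}
If $F=0$, then
\begin{equation}\label{eq:decay}
\tfrac{d}{dt}\|y\|_H^2\le-\tfrac2\kappa\|\Delta y\|^2 .
\end{equation}
If $b$ is independent of $t$, then $b\Delta$ generates a semigroup $S_b$ on $Y$ with $\|S_b(t)g\|\le\kappa\|g\|$, $\|S_b(t)g\|_\infty\le\|g\|_\infty$ and
\begin{gather}
\|S_b(t)g\|_H\le Ct^{-1/2}\|g\|,\qquad \|S_b(t)g\|\le Ct^{-1/2}\|g/b\|_{H^{-1}},\label{eq:smooth}\\
\|S_b(t)g-g\|\le Ct^{1/2}\|g\|_H,\qquad \|S_b(t)g-g\|_H^2\le\|g\|_H^2-\|S_b(t)g\|_H^2,\label{eq:incr}
\end{gather}
where $g\in H$ in \eqref{eq:incr}. The constant $C$ depends only on $\kappa$.
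\end{lemma}
\begin{proof}
Pairing the equation with $-\Delta y$ gives \eqref{eq:energy} and \eqref{eq:decay}. Existence follows from the case $b=1$ by the method of continuity. For $b=b(x)$, the operator $-b\Delta$ is positive and self-adjoint in $L^2(\Omega,dx/b)$, with quadratic form $\|\cdot\|_H^2$. The spectral theorem gives the bound on $Y$, the first estimate in \eqref{eq:smooth}, and \eqref{eq:incr}. For the last inequality we use $(1-s)^2\le1-s^2$ on $[0,1]$. The second estimate in \eqref{eq:smooth} is the dual of the first. The bound in $L^\infty$ follows by testing with $(\pm y-\|g\|_\infty)^+/b$.
\end{proof}

Let $\Vcal=\{0,\dots,N-1\}$, and let $a_0,\dots,a_{N-1}$ be continuous and positive on $\overline\Omega$. For measurable $v$ with values in $\Vcal$, we write $\Phi_v(t)y_0$ for the solution of \eqref{eq:hom} with initial state $y_0\in H$. By \eqref{eq:decay}, $\Phi_v(t)$ is a contraction on $H$.

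On a finite horizon $[0,\tf]$ we consider the control system
\begin{equation}\label{eq:sys}
\dot y=a_{v(t)}\Delta y+f(t,y,u(t),v(t)),\qquad y(0)=\lambda\in H,
\end{equation}
where $f$ takes values in $Y$. The pair $(u,v)$ ranges over a non-empty set $W$ of measurable controls that does not depend on $\lambda$. The set $W$ may encode mixed constraints as in \cite{GH}.

\begin{assumption}\label{ass:f}
There is $k\in L^2(0,\tf)$ such that, for all $(u,v)\in W$, the function $F(t,y)=f(t,y,u(t),v(t))$ is measurable in $t$ and, for almost all $t$,
\[
\|F(t,y_1)-F(t,y_2)\|\le k(t)\|y_1-y_2\|\quad(y_1,y_2\in Y),\qquad \|F(t,0)\|\le k(t).
\]
\end{assumption}

By \eqref{eq:energy} and the contraction principle, \eqref{eq:sys} then has a unique solution $y(\cdot;\lambda,u,v)$.

\begin{assumption}\label{ass:cost}
The cost $\varphi\colon C([0,\tf];Y)\times W\to[0,\infty)$ is Lipschitz in its first argument on bounded sets, uniformly in $(u,v)\in W$.
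\end{assumption}

The object of our study is the optimal value
\[
\nu(\lambda)=\inf\bigl\{\varphi(y(\cdot;\lambda,u,v),u,v):(u,v)\in W\bigr\},\qquad\lambda\in H,
\]
with perturbations of $\lambda$ measured in the norm of the state space $Y$.

\section{Perturbation of the initial data for finitely many modes}
In this section we show that $\Phi_v(t)$ is bounded on $Y$ uniformly in $v$, and deduce the Lipschitz continuity of $\nu$.

\begin{assumption}\label{ass:LD}
The function
\[
\omega(r)=\max\bigl\{|a_i(x)-a_i(x')|: i\in\Vcal,\ x,x'\in\overline\Omega,\ |x-x'|\le r\bigr\}
\]
satisfies \eqref{eq:LD}.
\end{assumption}

We use two norms. Fix $\tau>0$ and $n\in\NN$. Put $t_j=2^j\tau$, $I_0=(0,t_0)$ and $I_j=(t_{j-1},t_j)$ for $1\le j\le n$. For $T\le t_n$ and $F\in L^2(0,T;Y)$, extended by zero, let
\[
\wn F=\sup_{\|\phi\|\le1}\sum_{j=0}^nt_j^{1/2}\|\langle F,\phi\rangle\|_{L^2(I_j)},\qquad
\sn F=\sum_{j=0}^nt_j^{1/2}\|F\|_{L^2(I_j;Y)} .
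\]
Here we allow complex scalars. Then $\int|\langle F,\phi\rangle|\,dt\le\wn F\|\phi\|$ and $\int\|F\|\,dt\le\sn F$. Moreover,
\begin{equation}\label{eq:weighted}
\wn F^2\le\sn F^2\le2(n+1)\int_0^T(\tau+t)\|F(t)\|^2\,dt .
\end{equation}
The first norm is modelled on the weak estimates in \cite{CDMY}. The next lemma says that the heat equation has maximal regularity in this norm, up to a logarithmic loss. Its proof uses the dyadic decomposition of Rademacher and Menshov, as in \cite{KP}, with intervals of equal mass, as in \cite{CK}.

\begin{lemma}\label{lem:weak}
Let $\dot z=\Delta z+F$ on $(0,T)$ with $z(0)=0$, let $g\in H$, and let $L\ge1$ be an integer. Put $\Theta=L\wn F+2^{-L/2}\sn F$. Then, with an absolute constant $C$,
\[
\max_t\|z(t)\|+\wn{\Delta z}\le C\Theta,\qquad
\wn{\Delta e^{t\Delta}g}\le C\bigl(\|g\|+\tau^{1/2}\|g\|_H\bigr).
\]
\end{lemma}
\begin{proof}
We may assume $T=t_n$. Let $\mu_k>0$ be the Dirichlet eigenvalues of $-\Delta$. A subscript $k$ denotes the coefficient in a corresponding orthonormal basis. Given a partition $\mathcal J_L$ of an interval into $2^L$ consecutive subintervals, we obtain partitions $\mathcal J_{L-1},\dots,\mathcal J_0$ by repeatedly merging neighbours in pairs. We write $\epsilon_J$ for independent random signs.

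\emph{Step 1: a maximal inequality.} Let $F_k^*=\max_t|\int_0^tF_k|$. Choose the partition $\mathcal J_L$ of $[0,T]$ so that $\int_J\|F\|$ is the same for all its members. Each interval $[0,t]$ is a disjoint union of at most one member of each of $\mathcal J_1,\dots,\mathcal J_L$ and a part of one further member of $\mathcal J_L$. Hence
\[
F_k^*\le\sum_{l=1}^L\Bigl(\sum_{J\in\mathcal J_l}\Bigl|\int_JF_k\Bigr|^2\Bigr)^{1/2}+\Bigl(\sum_{J\in\mathcal J_L}\Bigl(\int_J|F_k|\Bigr)^2\Bigr)^{1/2}.
\]
For each $l$ we have $\sum_J\|\int_JF\|^2=\mathbb E\|\sum_J\epsilon_J\int_JF\|^2\le\wn F^2$. By Minkowski's inequality, the squared $\ell^2$ norm in $k$ of the last term is at most $\sum_J(\int_J\|F\|)^2\le2^{-L}\sn F^2$. Thus $\|F^*\|_{\ell^2}\le\Theta$. Integration by parts gives
\begin{equation}\label{eq:parts}
\Bigl|\int_0^re^{-\mu_k(t-s)}F_k(s)\,ds\Bigr|\le2e^{-\mu_k(t-r)}F_k^*,\qquad0\le r\le t .
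\end{equation}
Taking $r=t$, we find $\|z(t)\|\le2\Theta$.

\emph{Step 2: the distant past.} Let $t\in I_j$ with $j\ge2$. By \eqref{eq:parts}, the part of $\Delta z(t)$ generated by $F|_{(0,t_{j-2})}$ has coefficients bounded by $2\mu_ke^{-\mu_kt_j/4}F_k^*$. Its contribution to $\wn{\Delta z}$ is at most
\[
\sup_{\|\phi\|\le1}\ \sum_k2F_k^*|\phi_k|\sum_jt_j\mu_ke^{-\mu_kt_j/4}\le C\Theta ,
\]
since the inner sum is bounded by an absolute constant. The same calculation bounds the terms $j\ge1$ of $\wn{\Delta e^{t\Delta}g}$ by $C\|g\|$. The term $j=0$ is covered by \eqref{eq:energy}.

\emph{Step 3: the recent past.} Let $F^j=\chi_{I_j}F$, and let $\hat F^j$ be its unitary Fourier transform in time. For bounded measurable symbols $m(\xi,k)$ define the seminorm
\[
\Sigma(m)=\sup_{\|\phi\|\le1}\sum_jt_j^{1/2}\Bigl\|\sum_km(\xi,k)\hat F^j_k(\xi)\overline{\phi_k}\Bigr\|_{L^2(\RR,d\xi)} .
\]
The remaining part of $\Delta z$ on $I_j$ is generated by $F^j$ and $F^{j-1}$, where $F^{-1}=0$. By Plancherel's theorem it contributes at most $3\Sigma(\psi(\xi/\mu_k))$, where $\psi(s)=1/(1+is)$. We have
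\[
\psi(\xi/\mu_k)=\int_\RR\psi'(s)\chi_{\{s\mu_k<\xi\}}\,ds,\qquad\int_\RR|\psi'|=\pi .
\]
It therefore suffices to prove $\Sigma(m)\le\Theta$ for $m=\chi_{\{s\mu_k<\xi\}}$ with $s$ fixed.

Put $f_j=\|F^j\|_{L^2(\RR;Y)}$ and omit all indices with $f_j=0$. The measure $d\varrho=\sum_jt_j^{1/2}f_j^{-1}\|\hat F^j(\xi)\|^2d\xi$ has mass $\sn F$. Now let $\mathcal J_L$ partition $\RR$ into intervals of equal $\varrho$-measure. For $J\in\mathcal J_l$ with $l<L$, let $J'$ and $J''$ be its left and right parts in $\mathcal J_{l+1}$. Then $m=m_0+\dots+m_L$, where
\[
m_l=\sum_{J\in\mathcal J_l}\chi_{J'}(s\mu_k)\chi_{J''}(\xi)\quad(l<L),\qquad
0\le m_L\le\sum_{J\in\mathcal J_L}\chi_J(s\mu_k)\chi_J(\xi).
\]
A product $p(\xi)q(k)$ with $|p|,|q|\le1$ has $\Sigma(pq)\le\wn F$, since $q$ can be absorbed into $\phi$. For $l<L$, the symbol $m_l$ is the expectation of the product of $\sum_J\epsilon_J\chi_{J'}(s\mu_k)$ and $\sum_J\epsilon_J\chi_{J''}(\xi)$. Hence $\Sigma(m_l)\le\wn F$.

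Finally, let $\|\phi\|\le1$ and $p_J=\sum_{s\mu_k\in J}|\phi_k|^2$ for $J\in\mathcal J_L$. Two applications of the Cauchy--Schwarz inequality bound the sum defining $\Sigma(m_L)$ by
\[
\sum_jt_j^{1/2}\Bigl(\sum_Jp_J\int_J\|\hat F^j\|^2\Bigr)^{1/2}
\le\sn F^{1/2}\Bigl(\sum_Jp_J\,\varrho(J)\Bigr)^{1/2}\le2^{-L/2}\sn F .
\]
Thus $\Sigma(m)\le\Theta$.
\end{proof}

The finiteness of $\Vcal$ enters through the following perturbation estimate.

\begin{lemma}\label{lem:block}
There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Let $B_i$, $i\in\Vcal$, be bounded operators on $Y$ with $\sum_i\|B_i\|\le\beta$, and let $L\ge1$ be an integer with $\beta L\le c_0$. If $v$ is measurable and $y$ solves $\dot y=\Delta y+B_{v(t)}\Delta y+G$ on $(0,T)$, then
\[
\max_t\|y(t)\|\le\|y(0)\|+C\bigl(\beta LE+L\sn G+2^{-L/2}\sn{\Delta y}\bigr),
\]
where $E=\|y(0)\|+\tau^{1/2}\|y(0)\|_H$.
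\end{lemma}
\begin{proof}
Write $y=e^{t\Delta}y(0)+z$ and apply Lemma~\ref{lem:weak} with $F=B_v\Delta y+G$. This gives $\wn{\Delta y}\le C(E+\Theta)$. Since
\[
|\langle B_{v(t)}\Delta y(t),\phi\rangle|\le\sum_{i\in\Vcal}|\langle\Delta y(t),B_i^*\phi\rangle| ,
\]
we have $\wn F\le\beta\wn{\Delta y}+\sn G$. Also $\sn F\le\sn{\Delta y}+\sn G$. Therefore
\[
\Theta\le C\beta L(E+\Theta)+2L\sn G+2^{-L/2}\sn{\Delta y}.
\]
For small $c_0$ the term $C\beta L\Theta$ can be absorbed on the left. The claim follows from $\|y(t)\|\le\|y(0)\|+C\Theta$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{ass:LD} there is $M_0$ such that $\|\Phi_v(t)y_0\|\le M_0\|y_0\|$ for all measurable $v$, all $t\in[0,\tf]$ and all $y_0\in H$.
\end{lemma}
\begin{proof}
Choose $\kappa$ with $1/\kappa\le a_i\le\kappa$. Constants in this proof depend only on $\Omega$, $N$ and $\kappa$. Put
\[
n_j=2^{2^j},\qquad r_j=2^{-n_j},\qquad s_j=r_j^8 .
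\]
The part of the integral \eqref{eq:LD} over $(r_j,r_{j-1})$ is at least $2^{j-1}\omega(r_j)\log2$. Hence
\begin{equation}\label{eq:sum}
\sum_j2^j\omega(r_j)<\infty .
\end{equation}

Let $y(t)=\Phi_v(t)y_0$, let $j_0$ be a large index to be fixed below, and put $M=\max_{t\le s_{j_0}}\|y(t)\|$. From \eqref{eq:decay} and $\|y\|_H^2\le M\|\Delta y\|$ we obtain $t\|y(t)\|_H^2\le\kappa M^2$ for $t\le s_{j_0}$. Fix $j\ge j_0$ and set $\tau=s_{j+1}$, $r=r_j$ and $n=8n_{j+1}$, so that $2^n\tau=1$. Using \eqref{eq:decay} once more, multiplied by $t$, we find
\begin{equation}\label{eq:apriori}
\int_\tau^{s_j}\bigl(\|y\|_H^2+t\|\Delta y\|^2\bigr)\,dt\le CnM^2 .
\end{equation}

We now freeze the coefficients. Choose smooth functions $\zeta_Q$ on $\RR^d$ with $\sum_Q\zeta_Q^2=1$ on $\Omega$ and $r|\nabla\zeta_Q|+r^2|\Delta\zeta_Q|\le C$. We take their supports to have diameter at most $r$, to have bounded overlap, and to contain points $x_Q\in\Omega$. The function $y_Q=\zeta_Qy$ satisfies $\dot y_Q=a_v(\Delta y_Q-R_Q)$, where
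\[
R_Q=2\nabla\zeta_Q\cdot\nabla y+y\Delta\zeta_Q,\qquad\sum_Q\|R_Q\|^2\le Cr^{-4}\|y\|_H^2 .
\]
For $\tau\le t\le s_j$ introduce the time variable $\theta=\int_\tau^ta_{v(s)}(x_Q)\,ds$. It is a bi-Lipschitz function of $t$, and $\tau+\theta\le\kappa t\le1$ if $j_0$ is large. In this variable
\[
\partial_\theta y_Q=\Delta y_Q+B_v\Delta y_Q+G_Q,\qquad G_Q=-\frac{a_v}{a_v(x_Q)}R_Q,
\]
where $B_i$ is multiplication by $(a_i/a_i(x_Q)-1)\chi_{\operatorname{supp}\zeta_Q}$.

We apply Lemma~\ref{lem:block} with $\beta=N\kappa\omega(r)$ and $L=2^{j+3}$, so that $2^{-L/2}=n_{j+1}^{-2}$. By \eqref{eq:sum}, the condition $\beta L\le c_0$ holds if $j_0$ is large. Let $E_Q$ be the quantity $E$ for $y_Q$. From \eqref{eq:weighted}, \eqref{eq:apriori} and $t\le r^8$ we get
\[
\sum_QE_Q^2\le CM^2,\qquad\sum_Q\sn{G_Q}^2\le Cn^2r^4M^2,\qquad\sum_Q\sn{\Delta y_Q}^2\le Cn^2M^2 .
\]
Since $\sum_Q\|y_Q\|^2=\|y\|^2$, the triangle inequality in $\ell^2$ gives, for $s_{j+1}\le t\le s_j$,
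\[
\|y(t)\|\le\|y(s_{j+1})\|+\delta_jM,\qquad
\delta_j=C\bigl(2^j\omega(r_j)+2^jn_{j+1}r_j^2+n_{j+1}^{-1}\bigr).
\]

The $\delta_j$ are summable, so we can fix $j_0$, independently of $v$ and $y_0$, with $\sum_{j\ge j_0}\delta_j\le\frac12$. Summing over $j$ and using $y(s_j)\to y_0$, we obtain $M\le\|y_0\|+M/2$, that is, $M\le2\|y_0\|$. Repeating this on consecutive intervals of length $s_{j_0}$ proves the lemma.
\end{proof}

We can now conclude as in \cite[Theorem~1]{GH}.

\begin{theorem}\label{thm:lip}
Under Assumptions~\ref{ass:f}--\ref{ass:LD}, for every $R>0$ there is $L_R$ such that
\[
|\nu(\lambda_1)-\nu(\lambda_2)|\le L_R\|\lambda_1-\lambda_2\|\quad\text{for all }\lambda_1,\lambda_2\in H\text{ with }\|\lambda_1\|,\|\lambda_2\|\le R .
\]
In particular, $\nu$ has a unique locally Lipschitz extension to $L^2(\Omega)$.
\end{theorem}
\begin{proof}
Fix $(u,v)\in W$ and let $y_i=y(\cdot;\lambda_i,u,v)$. Split $y_i$ into $\Phi_v(t)\lambda_i$ and a solution with zero initial state. Lemma~\ref{lem:uniform}, \eqref{eq:energy} and Poincar\'e's inequality give
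\begin{align*}
\|y_i(t)\|^2&\le C\|\lambda_i\|^2+C\int_0^tk^2\bigl(1+\|y_i\|^2\bigr)\,ds,\\
\|y_1(t)-y_2(t)\|^2&\le C\|\lambda_1-\lambda_2\|^2+C\int_0^tk^2\|y_1-y_2\|^2\,ds,
\end{align*}
with $C$ independent of $(u,v)$. By Gronwall's inequality and Assumption~\ref{ass:cost}, the two costs differ by at most $L_R\|\lambda_1-\lambda_2\|$, with $L_R$ independent of $(u,v)$. The same then holds for their infima.
\end{proof}

\section{Instability for two modes}
We now take $N=2$, $a_0=1$ and $a_1=a$, and show that Lemma~\ref{lem:uniform} fails for a smaller power of the double logarithm. For $0\le\alpha<\frac14$ let
\[
\omega_\alpha(r)=\bigl(\log\log(e^e+1/r)\bigr)^{-\alpha},\qquad
\|g\|_\alpha=\|g\|_\infty+\sup_{x\ne x'}\frac{|g(x)-g(x')|}{\omega_\alpha(|x-x'|)} .
\]
Let $X_\alpha$ be the closure of $C^\infty(\overline\Omega)$ in this norm, so that $X_0=C(\overline\Omega)$. Let $X_\alpha^+$ be the open subset of functions that are positive on $\overline\Omega$.

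Both $\omega_\alpha(r)$ and $r/\omega_\alpha(r)$ are non-decreasing. Hence a function with $\|g\|_\infty\le\beta$ and Lipschitz constant at most $\beta P$ satisfies
\begin{equation}\label{eq:interp}
\|g\|_\alpha\le3\beta\bigl(\log\log(e^e+P)\bigr)^\alpha .
\end{equation}
Applying this to mollification errors shows that $X_\alpha$ contains the restrictions of all Lipschitz functions on $\RR^d$.

For the next two lemmas, fix $\bar a\in C^\infty(\overline\Omega)\cap X_\alpha^+$, $z\in C_c^\infty(\Omega)$ and $\varepsilon\in(0,1)$, and let $0<\beta\le\min\{1,\frac12\min\bar a\}$. Positive constants $c$ and $C$ may depend on $\Omega$, $\bar a$, $z$ and $\varepsilon$, but on nothing else. All diffusivities below take values in $[1/\kappa,\kappa]$, with $\kappa$ depending only on $\bar a$. Guided by Example~\ref{ex:averages}, we put
\[
\hat a=\sqrt{\bar a^2-\beta^2},\qquad c^+=\tfrac12\sqrt{(1+\bar a)^2-\beta^2},\qquad c^-=\tfrac12(1+\hat a).
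\]
Since $4(c^+)^2-4(c^-)^2=2(\bar a-\hat a)\ge\beta^2/\bar a$, we have
\begin{equation}\label{eq:bias}
q:=\frac{c^+}{c^++c^-}\ge\frac12+2\eta\quad\text{on }\overline\Omega,\qquad\text{where }\eta=c\beta^2 .
\end{equation}

\begin{definition}
Let $1/\ell\in\NN$. A \emph{labelling} with mesh $\ell$ and $m$ labels is a map $\iota\colon\RR\to\{1,\dots,m\}$ that is constant on the cells of the grid $\ell\ZZ$. For $1\le j<m$ it defines the diffusivity
\[
c_j(x)=\begin{cases}c^+(x)&\text{if }\iota(x_1)\le j,\\ c^-(x)&\text{if }\iota(x_1)>j.\end{cases}
\]
\end{definition}

We first amplify a small perturbation by means of the $c_j$. A small bias is accumulated over many scales, as in the constructions of singular measures in \cite{FK,FJK}. The difficulty here is that only nested regions are available. We overcome it by bisecting the set of labels, a device familiar from the online learning of thresholds \cite{Li}, and by giving each node of the bisection tree a length scale of its own.

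\begin{lemma}\label{lem:bisect}
There are a labelling with mesh $\ell$ and $m\le\exp(C\beta^{-4})$ labels, operators $S^{(i)}=S_{c_{j_i}}(\tau_i)$ for $1\le i<m$ with $0<\sum_{i<m}\tau_i<\varepsilon$, and $w\in H$ such that
\[
\|w\|<\varepsilon,\qquad\|w\|_\infty\le\|z\|_\infty,\qquad\|S^{(1)}\cdots S^{(m-1)}w-z\|<\varepsilon/2
\]
and $\ell^{-1}+\|w\|_H\le\exp(Cm^2)$.
\end{lemma}
\begin{proof}
Let $D\ge1$ be an integer and $m=2^D$. Identify the labels with the binary words of length $D$ in lexicographic order. For such a word $\sigma$, put $g_\sigma=1$ if $\sigma$ contains at least $(\frac12+\eta)D$ ones, and $g_\sigma=0$ otherwise. For shorter words define
\[
g_\sigma(x)=(1-q(x))\,g_{\sigma0}(x)+q(x)\,g_{\sigma1}(x).
\]
Then $0\le g_\sigma\le1$ and $|\nabla g_\sigma|\le CD$. By Chebyshev's inequality, the proportion of words of length $D$ with $g_\sigma=1$ is at most $1/(4\eta^2D)$. By the same inequality and \eqref{eq:bias}, also $1-g_\emptyset\le1/(4\eta^2D)$.

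Enumerate the words of length less than $D$ as $\sigma_1=\emptyset,\sigma_2,\dots,\sigma_{m-1}$, in order of non-decreasing length. Let $\Lambda$ be a large even integer and $\ell_i=\Lambda^{-2i}$. Starting from $P_\emptyset=\RR$, we refine a partition of $\RR$ in $m-1$ steps. Before step $i$, the set $P_{\sigma_i}$ is a union of cells of $\ell_{i-1}\ZZ$. We divide it into cells of $\ell_i\ZZ$, assign the even ones to $P_{\sigma_i0}$, and assign the odd ones to $P_{\sigma_i1}$. Each $P_\sigma$ is $1$-periodic with density $2^{-|\sigma|}$.

The final partition defines a labelling with mesh $\ell=\ell_{m-1}$. Let $j_i$ be the largest label that begins with $\sigma_i0$. Then $c_{j_i}=c^+$ for $x_1\in P_{\sigma_i0}$ and $c_{j_i}=c^-$ for $x_1\in P_{\sigma_i1}$.

Let $z_i(x)=z(x)\sum_\sigma g_\sigma(x)\chi_{P_\sigma}(x_1)$, where the sum runs over the partition after step $i$. In particular $z_0=zg_\emptyset$. By the two Chebyshev bounds we can choose $D\le C\beta^{-4}$ such that
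\[
\|z_0-z\|<\varepsilon/4,\qquad\|z_{m-1}\|<\varepsilon .
\]

For $1\le i\le m$ define $\tau_i$ by $\sqrt{\tau_i}=\ell_{i-1}/\Lambda=\Lambda\ell_i$. We claim that, for every diffusivity $b=b(x)$ with values in $[1/\kappa,\kappa]$,
\begin{equation}\label{eq:frozen}
\|S_b(\tau_i)z_{i-1}-z_{i-1}\|\le CD\Lambda^{-1/2}.
\end{equation}
Indeed, multiply $z_{i-1}$ by $\min\{1,\tau_i^{-1/2}\operatorname{dist}(x_1,\ell_{i-1}\ZZ)\}$. This changes it on a set of measure at most $C/\Lambda$ and gives $g\in H$ with $\|z_{i-1}-g\|\le C\Lambda^{-1/2}$ and $\|g\|_H\le CD+C(\Lambda\tau_i)^{-1/2}$. Now \eqref{eq:frozen} follows from \eqref{eq:incr}.

Next, $q/c^+=(1-q)/c^-=1/(c^++c^-)$. For $i<m$ and $\sigma=\sigma_i$ this gives
\[
\frac{z_i-z_{i-1}}{c_{j_i}}=\frac{z\,(g_{\sigma1}-g_{\sigma0})}{c^++c^-}\,\bigl(\chi_{P_{\sigma1}}-\chi_{P_{\sigma0}}\bigr)(x_1).
\]
The last factor has a primitive bounded by $\ell_i$, so the $H^{-1}$ norm of this function is at most $CD\ell_i$. By \eqref{eq:smooth}, $\|S^{(i)}(z_i-z_{i-1})\|\le CD/\Lambda$. Together with \eqref{eq:frozen} we obtain
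\[
\|S^{(i)}z_i-z_{i-1}\|\le CD\Lambda^{-1/2}.
\]

Finally, let $w=e^{\tau_m\Delta}z_{m-1}$. Then $\|w\|<\varepsilon$, $\|w\|_\infty\le\|z\|_\infty$ and $\|w\|_H\le C\Lambda^{2m}$, and $\|w-z_{m-1}\|\le CD\Lambda^{-1/2}$ by \eqref{eq:frozen}. Each $S^{(i)}$ has norm at most $\kappa$ on $Y$, so
\[
\|S^{(1)}\cdots S^{(m-1)}w-z_0\|\le Cm\kappa^mD\Lambda^{-1/2}.
\]
For a suitable $\Lambda\le e^{Cm}$ the right side is less than $\varepsilon/4$ and $\sum_i\tau_i\le2\Lambda^{-2}<\varepsilon$. This choice also gives the bound on $\ell^{-1}+\|w\|_H$.
\end{proof}

Two modes can imitate all the $c_j$. For the modulus of continuity it is essential that the required spatial frequencies grow only geometrically with the label.

\begin{lemma}\label{lem:imitate}
Let $\iota$ be a labelling with mesh $\ell$ and $m$ labels, let $K$ be a positive integer multiple of $1/\ell$, and put
\begin{equation}\label{eq:a}
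a(x)=\bar a(x)+\beta\sin\bigl(2\pi K^{\iota(x_1)}x_1\bigr).
\end{equation}
For $1\le j<m$, let $v_j$ take the values $1$ and $0$ alternately on intervals of length $h=K^{-2j-1}$. Then, with $\gamma>0$ depending only on $d$,
\[
\|\Phi_{v_j}(t)y_0-S_{c_j}(t)y_0\|\le C\ell^{-1}K^{-\gamma}\|y_0\|_H\qquad(0\le t\le1,\ y_0\in H).
\]
Moreover, $a-\bar a$ is Lipschitz on $\RR^d$ with constant at most $2\pi\beta K^m$.
\end{lemma}
\begin{proof}
The last claim holds because all the sines vanish on $\ell\ZZ$. Let $\|y_0\|_H=1$, $v=v_j$ and $y=\Phi_v(\cdot)y_0$. We estimate the integrated residual
\[
R(t)=\int_0^t\bigl(\dot y/c_j-\Delta y\bigr)\,ds ,
\]
which satisfies $\|R(t)\|\le C$ by \eqref{eq:energy}.

Put $p_1=\int_0^t(2v-1)y\,ds$ and $p_2=\int_0^tv\dot y\,ds$. The primitive of $2v-1$ is bounded by $h$, so integration by parts gives $\|p_1\|\le Ch$. The function $p_2$ is a sum of at most $1/h$ increments of $y$ over disjoint intervals on which $v=1$. By \eqref{eq:incr} and \eqref{eq:decay}, the squares of their $H$ norms add up to at most $1$. Hence $\|p_2\|_H\le h^{-1/2}$. Checking the cases $v=0$ and $v=1$ in the integrand, we find
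\begin{equation}\label{eq:residual}
R(t)=\begin{cases}
\Bigl(\dfrac1{c^+}-\dfrac2{1+a}\Bigr)(y(t)-y_0)+\dfrac{a-1}{a+1}\,\Delta p_1&\text{where }\iota\le j,\\[3mm]
\dfrac{1-\hat a/a}{c^-}\,p_2+\dfrac{\hat a-1}{\hat a+1}\,\Delta p_1&\text{where }\iota>j.
\end{cases}
\end{equation}

Let $\Omega'=\{x\in\Omega:x_1\notin\ell\ZZ\}$, and pair \eqref{eq:residual} with $\phi\in C_c^\infty(\Omega')$. In both lines the first coefficient has the form $\Psi(x,K^\iota x_1)$, where $\Psi$ is smooth, uniformly in $\beta$, and $1$-periodic in its second argument. It has mean zero in that argument, because
\[
\int_0^1\frac{d\xi}{s+\beta\sin2\pi\xi}=\frac1{\sqrt{s^2-\beta^2}}\qquad(s>\beta).
\]
One integration by parts in $x_1$, on each slab between grid planes, therefore gains a factor $K^{-\iota}$. The two first terms contribute at most
\[
C\bigl(K^{-1}\|y(t)-y_0\|_H+K^{-j-1}\|p_2\|_H\bigr)\|\phi\|_H .
\]
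In the two second terms we move the Laplacian onto the product of $\phi$ and the coefficient. They contribute at most $CK^{2j}\|p_1\|\|\phi\|_{H^2}$. By the choice of $h$,
\begin{equation}\label{eq:tested}
|\langle R(t),\phi\rangle|\le CK^{-1/2}\|\phi\|_{H^2}.
\end{equation}

Now let $\phi\in H$ with $\|\phi\|_H\le1$, and let $\delta=K^{-1/8}$. Extend $\phi$ by zero, set it to zero within distance $2\delta$ of $\partial\Omega'$, and mollify with radius $\delta$. The result $\phi_\delta$ lies in $C_c^\infty(\Omega')$ and satisfies $\|\phi_\delta\|_{H^2}\le C\delta^{-2}$. The discarded set has measure at most $C\delta/\ell$. The Sobolev and H\"older inequalities thus give $\|\phi-\phi_\delta\|\le C(\delta/\ell)^{\gamma_0}$ for some $\gamma_0\in(0,\frac12)$ depending only on $d$. With \eqref{eq:tested} and $\|R(t)\|\le C$ we obtain
\[
\|R(t)\|_{H^{-1}}\le C\ell^{-1}K^{-\gamma_0/8}.
\]

The error $e=y-S_{c_j}(\cdot)y_0$ satisfies $e(t)/c_j-\Delta\int_0^te\,ds=R(t)$ and $\|e(t)\|_H\le2$. Pairing this identity with $e(t)$ and integrating gives
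\[
\frac1\kappa\int_0^1\|e\|^2dt+\frac12\Bigl\|\int_0^1e\,dt\Bigr\|_H^2\le2\max_t\|R(t)\|_{H^{-1}} .
\]
Also $\|e(t)\|^2\le2\|e\|_{L^2(0,1;Y)}\|\dot e\|_{L^2(0,1;Y)}$, and the last factor is bounded by \eqref{eq:energy}. The claim follows with $\gamma=\gamma_0/32$.
\end{proof}

The two lemmas combine to give the main result of this section.

\begin{theorem}\label{thm:generic}
Let $0\le\alpha<\frac14$. There is a dense $G_\delta$ subset $\mathcal G_\alpha$ of $X_\alpha^+$ such that, for $a\in\mathcal G_\alpha$, the modes $a_0=1$ and $a_1=a$ have the following property. For all $z\in C_c^\infty(\Omega)$ and $\varepsilon\in(0,1)$ there are $w\in H$, a time $\tau\in(0,\varepsilon)$ and a control $v$ with finitely many switches such that
\begin{equation}\label{eq:amplify}
\|w\|<\varepsilon,\qquad\|w\|_\infty<\|z\|_\infty+\varepsilon,\qquad\|\Phi_v(\tau)w-z\|<\varepsilon .
\end{equation}
\end{theorem}
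\begin{proof}
Let $\mathcal O(z,\varepsilon)$ be the set of $a\in X_\alpha^+$ for which such $w$, $\tau$ and $v$ exist. It is open, since by \eqref{eq:energy} the state $\Phi_v(\tau)w$ depends continuously on $a$ in the uniform norm.

To show that it is dense, let $\bar a\in X_\alpha^+$ be smooth and let $\beta$ be small. Take the objects of Lemma~\ref{lem:bisect}, define $a$ by \eqref{eq:a}, and put $\Phi^{(i)}=\Phi_{v_{j_i}}(\tau_i)$. Then $\Phi^{(1)}\cdots\Phi^{(m-1)}=\Phi_v(\tau)$, where $\tau=\sum_{i<m}\tau_i<\varepsilon$ and $v$ has finitely many switches. We have
\[
\Phi_v(\tau)-S^{(1)}\cdots S^{(m-1)}=\sum_{i=1}^{m-1}S^{(1)}\cdots S^{(i-1)}\bigl(\Phi^{(i)}-S^{(i)}\bigr)\Phi^{(i+1)}\cdots\Phi^{(m-1)} .
\]
The factors to the right of the difference are contractions on $H$, and those to its left have norm at most $\kappa$ on $Y$. By Lemma~\ref{lem:imitate}, this operator maps $w$ to a function of norm at most $Cm\kappa^m\ell^{-1}K^{-\gamma}\|w\|_H$. This bound is less than $\varepsilon/2$ for some admissible $K\le\exp(Cm^2)$, and then $a\in\mathcal O(z,\varepsilon)$.

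With this $K$, the Lipschitz constant of $a-\bar a$ is at most $\beta\exp(Cm^3)$. Since $m\le\exp(C\beta^{-4})$, inequality \eqref{eq:interp} gives
\[
\|a-\bar a\|_\alpha\le C\beta^{1-4\alpha}\longrightarrow0\qquad(\beta\to0).
\]
Hence $\mathcal O(z,\varepsilon)$ is dense.

Let $\mathcal G_\alpha$ be the intersection of these sets over rational $\varepsilon$ and over a countable set of $z$ that is dense in $C_c^\infty(\Omega)$ for the $C^1$ norm. It is dense by Baire's theorem, and \eqref{eq:amplify} extends to all $z$ and $\varepsilon$ by approximation.
\end{proof}

\section{Example}\label{sec:example}
We apply both theorems to the actuator placement problem of \cite[Section~5]{GH}, modified so that the diffusivity is switched together with the actuator.

\begin{example}\label{ex:actuator}
Let $\Omega_1,\Omega_2\subset\Omega$ be disjoint control regions, let $\varepsilon_0,\delta_0>0$, and let $a$ be continuous and positive on $\overline\Omega$. Take the target $\hat y(t)=e^{t\Delta}\hat y_0$ with $\hat y_0\in H$, for instance $\hat y=0$. For $\lambda\in H$, let $\nu(\lambda)$ be the optimal value of
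\[
\begin{aligned}
&\text{minimize}\quad\int_0^{\tf}\bigl(\|y(t)-\hat y(t)\|^2+u(t)^2\bigr)\,dt\quad\text{subject to}\\
&\quad\dot y=(1-v+va)\Delta y-u\,\bigl(v\chi_{\Omega_1}+(1-v)\chi_{\Omega_2}\bigr),\qquad y(0)=\lambda,\\
&\quad v(t)\in\{0,1\},\qquad0\le u(t)\le\bar u^v(t).
\end{aligned}
\]
Here $\bar u^v(t)=1+\varepsilon_0$ if $v$ is almost everywhere constant on $[t-\delta_0,t]\cap[0,\tf]$, and $\bar u^v(t)=\varepsilon_0$ otherwise.
\end{example}

Assumptions~\ref{ass:f} and~\ref{ass:cost} hold. For fixed $v$ the problem is convex, and $u\equiv\varepsilon_0/2$ is a Slater point for all $v$.

\begin{corollary}\label{cor:example}
In Example~\ref{ex:actuator} the following holds.
\begin{enumerate}
\item[(i)] If the modulus of continuity of $a$ satisfies \eqref{eq:LD}, then $\nu$ is locally Lipschitz in the $L^2$ norm.
\item[(ii)] If $a\in\mathcal G_\alpha$ with $0\le\alpha<\frac14$, then for every $\lambda\in H$ and $1\le p<\infty$ there are $w_n\in H\cap L^\infty(\Omega)$ with $\|w_n\|_{L^p}\to0$ and $\nu(\lambda+w_n)\to0$. On the other hand, $\nu(\lambda)>0$ for every $\lambda\ne\hat y_0$.
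\end{enumerate}
Both statements remain true if only controls $v$ with finitely many switches are admitted.
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{thm:lip}. By \eqref{eq:energy}, all admissible trajectories from $\lambda$ satisfy $\|y(t)-\lambda\|\le C\sqrt t$ with a common constant $C$. Since $\hat y$ is continuous, this gives $\nu(\lambda)>0$ for $\lambda\ne\hat y_0$.

Given $\eta>0$, choose $z\in C_c^\infty(\Omega)$ with $\|\lambda+z-\hat y_0\|<\eta$. Take $w$, $\tau$ and $v$ from Theorem~\ref{thm:generic}, put $v=0$ after time $\tau$, and let $u=0$. This pair is admissible, and the trajectory from $\lambda+w$ is $y(t)=\Phi_v(t)\lambda+\Phi_v(t)w$.

Now let $\varepsilon\to0$ with $z$ fixed. By \eqref{eq:amplify}, $\|w\|_{L^p}\to0$ and $y(\tau)\to\lambda+z$ in $Y$. On $(0,\tau)$ the norm $\|y(t)\|$ stays bounded, because $\|\Phi_v(t)w\|_\infty\le\|w\|_\infty$ by Lemma~\ref{lem:basic}. So this interval contributes $o(1)$ to the cost. For $t\ge\tau$ we have $\|y(t)-\hat y(t)\|\le\|y(\tau)-\hat y(\tau)\|$. Hence $\limsup_{\varepsilon\to0}\nu(\lambda+w)\le\tf\eta^2$, and a diagonal choice gives the sequence $w_n$.
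\end{proof}

Since $\mathcal G_\alpha$ is dense in $X_\alpha^+$, case (ii) occurs with $\|a-1\|_\infty$ arbitrarily small.

\section{Conclusion}
For heat equations with finitely many switched diffusivities, the Lipschitz dependence of the optimal value on the initial state found by Gugat and Hante persists down to moduli of continuity $(\log\log\frac1r)^{-\alpha}$ with $\alpha>1$. It cannot be extended to any $\alpha<\frac14$. There even continuity fails, already for two arbitrarily close modes and a quadratic cost.

We have not determined the critical exponent, which lies in $[\frac14,1]$. The upper end comes from the logarithmic loss in Lemma~\ref{lem:weak}, used in Lemma~\ref{lem:block} for arbitrary bounded operators $B_i$. The lower end comes from the bias $\beta^2$ in \eqref{eq:bias}, which takes about $\beta^{-4}$ bisections to become decisive. An argument that exploits the fact that the $B_i$ are multiplication operators might narrow the gap.

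\end{document}
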